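# A Converse to Sufficiency for Weak Minima in Optimal Control: Redundant Mixed Constraints and Ellipsoidal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sufficiency theorem of Sánchez Licea for weak minima under mixed constraints needs no constraint qualification, so it may be applied after redundant constraints have been appended. We ask whether it then detects every weak minimum with quadratic growth. We consider extremals that satisfy a normality condition and whose constraints can be straightened to convex sets, conical at the reference control. The answer is affirmative if the pointwise critical cones are ellipsoidal, that is, products of a subspace and a Lorentz cone. On every other closed convex cone it is negative for some linear-quadratic problem. In particular, under uniform linear independence and normality, the theorem has a converse when at most two inequalities are weakly active at a time. For a linear-quadratic family with $k$ weakly active inequalities, the worst ratio of the horizon of quadratic growth to the certifiable horizon is $1$ for $k\le2$, exactly $2$ for $k=3$, and infinite for $k\ge4$.

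**Keywords:** optimal control; mixed constraints; redundant constraints; weak minima; Legendre–Clebsch condition; ellipsoidal cones

**MSC:** 49K15; 52A20

## 1. Introduction

In this paper, we study the reach of a sufficiency theorem of Sánchez Licea [1] for problems of Bolza with mixed constraints. That theorem asks for a Legendre–Clebsch inequality in all control directions, the positivity of the second variation on a cone, and an integral Weierstrass inequality. As noted in [1] (Section 6), the first requirement is stronger than the corresponding necessary condition. On the other hand, no rank condition is imposed, and in the first example of [1] the gradient of the constraint vanishes along the extremal. One may therefore append any smooth inequality that is valid on the constraint set. The problem stays the same, while the Hamiltonian and the second variation change. *Does every weak minimum with quadratic growth satisfy the hypotheses of the theorem, once the constraints are suitably written?*

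In finite dimensions the analogous question is trivial, because the growth inequality can itself be appended as a constraint. In optimal control, growth is a property of an integral, whereas constraints act at each instant. For the regular extremals defined in Section 2, we show that the answer depends on the shape of the pointwise critical cone. It is always affirmative for ellipsoidal cones, and no other closed convex cone has this property.

Convexification by a change of formulation is an old idea. It underlies equivalent problems in the calculus of variations [2] and augmented Lagrangians [3–5]. Quadratic penalties handle equalities and inequalities with positive multipliers, but they do not remove nonconvexity in the directions allowed by weakly active inequalities. Products of constraints are used as redundant inequalities in global optimization [6]. In optimal control, Osmolovskii [7,8] obtains sufficiency from coercivity on the critical cone and growth of the Hamiltonian, under linear independence. The characterizations of quadratic growth by positivity in [9,10] assume a Legendre form or a strengthened Legendre–Clebsch condition. We determine for which cones such an assumption, together with positivity, can always be arranged.

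The geometric fact behind the affirmative answer, Lemma 3, is a form of known results on the convex hull of two quadratic constraints [11,12]. The negative answer rests on a characterization of ellipsoidal cones by a sandwich property; see [13] for other characterizations. To our knowledge, this characterization, the converse theorem and the exact ratios are new.

The paper is organized as follows. In Section 2, we pose the problem and state the converse theorem. In Section 3, we state the classification and the ratios, and give three examples. Section 4 contains three supplementary lemmas. Sections 5 and 6 contain the proofs of the theorems. In Section 7, we discuss their scope, and in Section 8, we conclude.

## 2. An Auxiliary Theorem

Let $\mathcal T=[t_1,t_2]$. Null sets of times are disregarded throughout, and $*$ denotes transpose. A function of $(t,x,u)\in\mathcal T\times\mathbf R^n\times\mathbf R^m$ is of *class* $\mathcal C$ if it is measurable in $t$ and $C^2$ in $z=(x,u)$, and if, on bounded sets, it and its $z$-derivatives of order at most two are bounded and continuous in $z$ uniformly in $t$.

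Let $\Gamma,f$ be of class $\mathcal C$, and let $\gamma:\mathbf R^s\to\mathbf R$ and $\Psi:\mathbf R^s\to\mathbf R^n$ be $C^2$. We consider the problem of [1] with parameter set $\mathbf R^s$: minimize
$$I(z_a):=\gamma(a)+\int_{\mathcal T}\Gamma(t,x(t),u(t))\,dt$$
over all $z_a=(x,u,a)$, with $x$ absolutely continuous and $u\in L^\infty$, satisfying
$$\dot x=f(t,x,u),\qquad x(t_1)=\xi_1,\qquad x(t_2)=\Psi(a),\qquad (t,x(t),u(t))\in R.$$
A *description* of $R$ is a finite family $\varphi$ of functions of class $\mathcal C$ such that
$$R=\{\varphi_\sigma\le0\ (\sigma\in P),\ \varphi_\varsigma=0\ (\varsigma\in Q)\}.$$
We assume that $R$ has one.

Fix an admissible process $\hat z_{\hat a}$. A hat on a function denotes evaluation at $(t,\hat z(t))$.

- The process has *quadratic growth* if, for some $c>0$,
$$I(z_a)\ge I(\hat z_{\hat a})+c\,(|a-\hat a|^2+\|u-\hat u\|_2^2)$$
for all admissible $z_a$ with $|a-\hat a|+\|z-\hat z\|_\infty$ small.
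- Given a description $\varphi$, an absolutely continuous $\omega$ and $\nu\in L^\infty$, set
$$F:=\Gamma-\omega^*f-\dot\omega^*x,\qquad \mathcal F:=F+\nu^*\varphi .$$
- For $w=(y,v)$, set $\Omega(t;w):=\frac12w^*\hat{\mathcal F}_{zz}w$ and
$$J''(w,\alpha):=\alpha^*\gamma''(\hat a)\alpha+\int_{\mathcal T}2\Omega(t;w(t))\,dt.$$
- The cone $Y$ consists of the $(y,v,\alpha)$ with $v\in L^2$ that satisfy
$$\dot y=\hat f_xy+\hat f_uv,\qquad y(t_1)=0, \tag{1}$$
together with $y(t_2)=\Psi'(\hat a)\alpha$, $\hat\varphi_{\varsigma z}w=0$, and $\hat\varphi_{\sigma z}w\le0$ wherever $\hat\varphi_\sigma=0$.
- Set $E(t,x,u,v):=\mathcal F(t,x,v)-\mathcal F(t,x,u)-\mathcal F_u(t,x,u)(v-u)$ and $\mathcal D(u):=\int_{\mathcal T}\{(1+|u|^2)^{1/2}-1\}\,dt$.

Theorem 1 of [1] asserts that $\hat z_{\hat a}$ is a weak minimum if the set of active indices is piecewise constant,
$$\nu_\sigma\ge0,\qquad \nu_\sigma\hat\varphi_\sigma=0\quad(\sigma\in P),\qquad \hat{\mathcal F}_z=0, \tag{2}$$
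and the following hold:

(i) $\gamma'(\hat a)+\omega^*(t_2)\Psi'(\hat a)=0$.

(ii) $\omega^*(t_2)\Psi''(\hat a;\alpha)\ge0$ for all $\alpha$.

(iii) $\hat{\mathcal F}_{uu}\ge0$.

(iv) $J''>0$ on $Y\setminus\{0\}$.

(v) For some $\delta>0$, $\int_{\mathcal T}E(t,x,\hat u,u)\,dt\ge\delta\mathcal D(u-\hat u)$ for all admissible $z_a$ with $\|z-\hat z\|_\infty$ small.

For $b\in\mathbf R^n$, the replacement
$$(\gamma,\Gamma,\omega)\longmapsto(\gamma+b^*\Psi,\ \Gamma-b^*f,\ \omega-b) \tag{3}$$
adds the constant $b^*\xi_1$ to every admissible cost and preserves $F$ and (i). The choice $b=\omega(t_2)$ makes (ii) trivial. If $\Psi$ is affine, (3) has no effect on the hypotheses.

We call $\hat z_{\hat a}$ *certifiable* if, possibly after (3), all these hypotheses hold for some description of $R$ and some multipliers. It is *strictly certifiable* if this can be done with $\hat{\mathcal F}_{uu}$ uniformly positive definite. That strengthening of (iii) implies (v), by Taylor's theorem and the inequality $\mathcal D(u)\le\frac12\|u\|_2^2$.

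We call $\hat z_{\hat a}$ a *regular extremal* if the following three conditions hold.

**(R1)** There are an $\mathbf R^m$-valued $\chi$ of class $\mathcal C$, with $\hat\chi=0$ and $\hat\chi_u^{-1}$ bounded, a measurable family of closed convex sets $U(t)$, and $r>0$, such that
$$(t,z)\in R\iff\chi(t,z)\in U(t)\qquad(|z-\hat z(t)|<r).$$
Each $U(t)$ coincides with a closed convex cone $K(t)$ in a neighborhood of $0$, which may depend on $t$.

**(R2)** There are a Lipschitz $\omega$ satisfying (i) and a bounded measurable row vector $\lambda$ such that $\hat F_z=\lambda\hat\chi_z$ and $\lambda(t)v\ge0$ for $v\in K(t)$. The *pointwise critical cone* is
$$K_0(t):=\{v\in K(t)\mid\lambda(t)v=0\}.$$

**(R3)** The vectors $y(t_2)-\Psi'(\hat a)\alpha$ fill $\mathbf R^n$ as $\alpha$ ranges over $\mathbf R^s$ and $w=(y,v)$ ranges over the solutions of (1) with $v\in L^2$ and $\hat\chi_zw\in K_0(t)$.

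Condition (R2) is the multiplier rule. The normality condition (R3) is automatic when $\Psi'(\hat a)$ is onto, as for a free final end-point.

Let $\mathcal L_0:=\{0\}$ and $\mathcal L_k:=\{(v_0,v')\in\mathbf R\times\mathbf R^{k-1}\mid v_0\ge|v'|\}$ for $k\ge1$. A cone is *ellipsoidal* if it is linearly isomorphic to some $\mathbf R^j\times\mathcal L_k$. Note that $\mathcal L_1$ is a half-line and $\mathcal L_2$ is a quadrant.

**Theorem 1.** *Let $\hat z_{\hat a}$ be a regular extremal such that $K_0(t)$ is ellipsoidal for almost every $t$. Then quadratic growth, certifiability and strict certifiability of $\hat z_{\hat a}$ are equivalent.*

## 3. The Principal Result

Let $K\subset\mathbf R^m$ be a closed convex cone. Let $\Phi,G$ be quadratic forms with $\Phi>0$ on $K\setminus\{0\}$. For $T>0$, consider the problem $\mathcal M_T$ of minimizing
$$\int_0^T\Phi(u(t))\,dt-G(x(T))\qquad\text{subject to}\qquad\dot x=u\in K,\quad x(0)=0.$$
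Here $\Psi$ is the identity and $\gamma=-G$. A description exists because every closed set is the zero set of a smooth function. The zero process is a regular extremal, with $\chi=u$, $\omega=0$, $\lambda=0$ and $K_0=K$.

Let $T_g$ be the supremum of the $T$ for which the zero process has quadratic growth. Let $T_c$ be the supremum of those for which it is certifiable. Let $\kappa(K)$ be the least $\kappa\in[1,\infty]$ such that $T_g\le\kappa T_c$ for all such $\Phi,G$. Finally, for $v\in K$, set
$$N(v):=\inf\Big\{\sum_i\Phi(v^i)^{1/2}\ \Big|\ v=\sum_iv^i\text{ is a finite sum with }v^i\in K\Big\}.$$
This function is positively homogeneous and subadditive, and it is positive on $K\setminus\{0\}$. Hence $N^2$ is a convex minorant of $\Phi$ on $K$.

**Lemma 1.** *The following hold for the zero process, all inequalities being on $K$.*

*(a) If $T'G\le h\le\Phi$ for a convex function $h$, there is quadratic growth in $\mathcal M_T$ for $T<T'$. Quadratic growth in $\mathcal M_T$ implies $TG\le N^2$.*

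*(b) If $T'G\le S\le\Phi$ for a positive semidefinite form $S$, the process is certifiable in $\mathcal M_T$ for $T<T'$. In particular, $T_c>0$.*

*(c) If the process is certifiable in $\mathcal M_T$, then $TG\le S\le\Phi$ for some positive semidefinite form $S$.*

**Proof.** (a) By Jensen's inequality,
$$\int_0^T\Phi(u)\,dt\ge T\,h(x(T)/T)\ge(T'/T)\,G(x(T)).$$
So the cost is at least $(1-T/T')\int_0^T\Phi(u)\,dt$, which gives quadratic growth. Conversely, quadratic growth and homogeneity make every admissible cost nonnegative. Given $v=\sum v^i$ with $v^i\in K\setminus\{0\}$, divide $[0,T]$ into intervals of lengths $\tau_i$ proportional to $\Phi(v^i)^{1/2}$, and take $u=v^i/\tau_i$ on them. This gives $TG(v)\le(\sum\Phi(v^i)^{1/2})^2$.

(b) For small $c>0$, the positive definite form $\tilde S:=(T/T')S+c|\cdot|^2$ satisfies $TG<\tilde S\le\Phi$ on $K\setminus\{0\}$. By compactness, finitely many linear inequalities valid on $K$ define a cone on which $TG<\tilde S$ away from the origin. Append them, and the inequality $\tilde S(u)-\Phi(u)\le0$, to a time-independent description. Give the last inequality the multiplier $1$, and let all other multipliers vanish. Then $\mathcal F=\tilde S(u)$ and, on $Y$,
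$$\tfrac12J''=\int_0^T\tilde S(v)\,dt-G(y(T))\ge\tilde S(y(T))/T-G(y(T)).$$
The last expression is positive if $y(T)\ne0$. The middle one is positive if $y(T)=0$ and $v\ne0$. Thus (iv) holds, and the other hypotheses are immediate.

(c) For any description, $\nu^*\varphi(t,\cdot)$ is nonpositive on $\mathbf R^m\times K$ and zero at the origin. Hence $\nu^*\hat\varphi_x=0$, and (2) and (i) give $\omega=0$. Thus $\mathcal F\le\Phi(u)$ on $\mathbf R^m\times K$, while $\hat{\mathcal F}=0$ and $\hat{\mathcal F}_z=0$. Consequently,
$$\Omega(t;y,v)\le\Phi(v)\qquad(y\in\mathbf R^m,\ v\in K).$$
It follows that $\hat{\mathcal F}_{xx}\le0$ and that $\hat{\mathcal F}_{xu}v$ lies in the range of $\hat{\mathcal F}_{xx}$ for $v\in K$, hence for $v\in V:=\operatorname{span}K$. Therefore $S(t;v):=\sup_y\Omega(t;y,v)$ is a quadratic form on $V$, measurable in $t$. It is positive semidefinite by (iii). It is at most $\Phi$ on $K$, and hence bounded in $t$ by polarization.

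For $v\in K$, all positive multiples of $(tv,v)$ satisfy the constraints, so $(tv,v,Tv)\in Y$. By (iv),
$$T^2G(v)\le\int_0^T\Omega(t;tv,v)\,dt\le\int_0^TS(t;v)\,dt.$$
Take for $S$ the mean of $S(t;\cdot)$, composed with the orthogonal projection onto $V$. □

**Theorem 2.** *For a closed convex cone $K\subset\mathbf R^m$, the following are equivalent.*

*(a) $K$ is ellipsoidal.*

*(b) Every regular extremal with quadratic growth whose cones $K_0(t)$ are isomorphic to $K$ is certifiable.*

*(c) $\kappa(K)=1$.*

*(d) Whenever $G,\Phi$ are quadratic forms, $\Phi>0$ on $K\setminus\{0\}$, and $G\le h\le\Phi$ on $K$ for a convex function $h$, there is a positive semidefinite form $S$ with $G\le S\le\Phi$ on $K$.*

**Theorem 3.** *We have $\kappa(\mathbf R^k_+)=1$ for $k\le2$, $\kappa(\mathbf R^3_+)=2$, and $\kappa(\mathbf R^k_+)=\infty$ for $k\ge4$.*

An index $\sigma\in P$ is *weakly active* at $t$ if $\hat\varphi_\sigma(t)=\nu_\sigma(t)=0$.

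**Corollary 1.** *Let a description $\varphi$ and multipliers $\omega,\nu$ satisfy (2) and (i). Assume the following.*

- *For some $\epsilon_0>0$, the Gram matrix of the gradients $\hat\varphi_{ju}(t)$ with $\hat\varphi_j(t)\ge-\epsilon_0$ $(j\in P\cup Q)$ is uniformly positive definite.*
- *The vectors $y(t_2)-\Psi'(\hat a)\alpha$ fill $\mathbf R^n$, where $w=(y,v)$ solves (1), $\hat\varphi_{jz}w\le0$ for weakly active $j$, and $\hat\varphi_{jz}w=0$ if $j\in Q$ or $\nu_j(t)>0$.*
- *At almost every time, at most two indices are weakly active.*

*Then $\hat z_{\hat a}$ has quadratic growth if and only if it is certifiable. The number two cannot be replaced by three.*

**Proof.** As components of $\chi$, take the functions $\varphi_j-\hat\varphi_j(t)$ with $\hat\varphi_j(t)\ge-\epsilon_0$. Complete them by the coordinates of $u-\hat u(t)$ along a measurable orthonormal basis of the common kernel of their $u$-gradients. The remaining constraints are slack in a uniform tube. So (R1) holds, with $U(t)$ a product of points, half-lines and lines. Condition (R2) holds with the entries $-\nu_j$ and zeros in $\lambda$, and (R3) is the second assumption. The cone $K_0(t)$ is the product of a subspace and $\mathbf R_+^k$, where $k$ counts the weakly active indices. Theorem 1 applies. The last assertion is Example 2. □

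**Example 1.** *Let $K=\mathbf R^2_+$, $\Phi=v_1^2+v_2^2+4v_1v_2$ and $G=(v_1+v_2)^2$.*

With the description $-u_1\le0$, $-u_2\le0$, the multipliers vanish and (iii) fails for every $T$. Append $-u_1u_2\le0$ with multiplier $2+\delta$, where $0<\delta<4$. Then $\mathcal F=(u_1+u_2)^2-\delta u_1u_2$ is positive definite and at least $(1-\delta/4)G$. This certifies every $T<1-\delta/4$. For $T>1$, the control $(1,0)$ has negative cost. Hence $T_c=T_g=1$.

**Example 2.** *Let $K=\mathbf R^3_+$, $\epsilon>0$, and*
$$\Phi=v_1^2+(v_2-v_3)^2+2v_1(v_2+v_3)+\epsilon|v|^2,\qquad G=4v_1(v_2+v_3)-16v_2v_3 .$$

The function $h=(v_1+|v_2-v_3|)^2$ is convex on $K$. All three functions are symmetric in $v_2,v_3$, and for $v_2\ge v_3$,
$$\Phi-h=4v_1v_3+\epsilon|v|^2,\qquad h-G=(v_1-v_2-3v_3)^2+8v_3(v_2-v_3).$$
By Jensen's inequality, every admissible cost in $\mathcal M_1$ is at least $\epsilon\|u\|_2^2$. So there is quadratic growth, even globally, and $T_g\ge1$.

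Let $\mathbf e_i$ denote the standard basis. If $S$ is as in Lemma 1(c), then $S(\mathbf e_i)\le1+\epsilon$ and $S(\mathbf e_2+\mathbf e_3)\le2\epsilon$. The Cauchy–Schwarz inequality for the bilinear form of $S$ gives
$$\begin{aligned}8T&\le S(\mathbf e_1+\mathbf e_2)+S(\mathbf e_1+\mathbf e_3)\\&=2S(\mathbf e_1)+S(\mathbf e_2)+S(\mathbf e_3)+2S(\mathbf e_1,\mathbf e_2+\mathbf e_3)\le4(1+\epsilon)+2\sqrt{2\epsilon(1+\epsilon)}.\end{aligned}$$
For $\epsilon=1/4$, no description certifies the minimum of $\mathcal M_1$. Letting $\epsilon\to0$, we obtain $\kappa(\mathbf R^3_+)\ge2$.

**Example 3.** *Let $K=\mathbf R^k_+$ with $k\ge4$, $\epsilon>0$, and*
$$\Phi=(v_1-v_2+v_3-v_4)^2+2v_1v_4+\epsilon|v|^2,\qquad G=v_1^2-2v_1v_2 .$$

Set $l=\max\{v_1-v_2,0\}$ and $d=|v_1-v_2+v_3-v_4|$. On $K$, we have $l\le v_1$ and $l\le d+v_4$. Hence $l^2\le ld+v_1v_4$, and so $l^2\le d^2+2v_1v_4$. Thus $G\le l^2\le\Phi$, and $T_g\ge1$. On the other hand,
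$$\mathbf e_1+\mathbf e_4=(\mathbf e_1+\mathbf e_2)-(\mathbf e_2+\mathbf e_3)+(\mathbf e_3+\mathbf e_4),$$
and $\Phi=2\epsilon$ at each of the three vectors in parentheses. If $S$ is as in Lemma 1(c), then $S^{1/2}$ is a seminorm, so $T\le S(\mathbf e_1+\mathbf e_4)\le18\epsilon$. Therefore $T_c\le18\epsilon$ and $\kappa(\mathbf R^k_+)=\infty$.

## 4. Supplementary Lemmas

The growth estimate in [1] involves the minimum of $|a-\hat a|^2$ and $\mathcal D(u-\hat u)$. The same indirect argument, normalized differently, gives their sum.

**Lemma 2.** *Every certifiable process has quadratic growth.*

**Proof.** Otherwise, there are admissible processes $(z_j,a_j)$ converging uniformly to $\hat z_{\hat a}$ whose costs are less than $I(\hat z_{\hat a})+d_j^2/j$, where $d_j^2:=|a_j-\hat a|^2+\|u_j-\hat u\|_2^2>0$. Set $(y_j,v_j,\alpha_j):=(z_j-\hat z,a_j-\hat a)/d_j$. By Gronwall's inequality, $(\dot y_j)$ is bounded in $L^2$. Along a subsequence, $v_j\rightharpoonup v$ in $L^2$, $y_j\to y$ uniformly and $\alpha_j\to\alpha$. Linearizing the constraints and passing to the weak limit gives $(y,v,\alpha)\in Y$.

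Since $\nu^*\varphi\le0$ on $R$, the increment of the cost is at least
$$\gamma(a_j)-\gamma(\hat a)+\omega^*(t_2)(\Psi(a_j)-\Psi(\hat a))+\int_{\mathcal T}\{\mathcal F(t,z_j)-\hat{\mathcal F}\}\,dt.$$
By (2), (i), (ii) and Taylor's theorem, $\limsup J''(y_j,v_j,\alpha_j)\le0$. By (iii), $J''$ is lower semicontinuous along the sequence, so (iv) forces $(y,v,\alpha)=0$. Then $\|v_j\|_2\to1$ and $\int v_j^*\hat{\mathcal F}_{uu}v_j\,dt\to0$. Hence $\int E(t,x_j,\hat u,u_j)\,dt=o(d_j^2)$, while $\mathcal D(u_j-\hat u)/d_j^2\to\frac12$. This contradicts (v). □

**Lemma 3.** *Let $K\subset\mathbf R^m$ be ellipsoidal, and let the quadratic form $\Phi$ be positive on $K\setminus\{0\}$. There is a positive semidefinite form $S$, with $S\le\Phi$ on $K$, such that every $v\in K$ can be written as*
$$v=\theta v'+(1-\theta)v'',\qquad\theta\in[0,1],\quad v',v''\in K,\quad\Phi(v')=\Phi(v'')=S(v). \tag{4}$$
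*If $K$ and $\Phi$ depend measurably on $t$, then $S$ can be chosen measurably. If $v$ is also measurable, so can $\theta,v',v''$.*

**Proof.** We work in $V=\operatorname{span}K$ and extend $S$ by orthogonal projection. If $\Phi\ge0$ on $V$, take $S=\Phi$.

Otherwise, $K\cong\mathbf R^j\times\mathcal L_k$ with $k\ge2$. Let $\Lambda$ be the Lorentz form of the second factor, so that $\{\Lambda\ge0\}=K\cup-K$. The S-lemma [14] states that, if a quadratic form $\Lambda$ takes a positive value and $\Phi\ge0$ on $\{\Lambda\ge0\}$, then $\Phi-\tau\Lambda$ is positive semidefinite for some $\tau\ge0$. Take the least such $\tau$, which is positive, and set $S:=\Phi-\tau\Lambda$.

For $\tau_i\uparrow\tau$, there are unit vectors $d_i$ with $S(d_i)+(\tau-\tau_i)\Lambda(d_i)<0$. A limit point $d$ satisfies $S(d)=0$ and $\Lambda(d)\le0$. If $\Lambda(d)=0$, then $\Phi(d)=0$ with $d\in K\cup-K$, which is impossible. So $\Lambda(d)<0$, and the line $v+\mathbf Rd$ meets $K$ in a compact segment. The form $S$ is constant on that segment, and $\Lambda$ vanishes at its ends. This proves (4).

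By (4) and convexity, $S$ dominates on $K$ every positive semidefinite form that is at most $\Phi$ on $K$. Let $p_i(t)$ be the projections onto $K(t)$ of a dense sequence of the unit ball. The forms with the required properties are then exactly the maximizers of $\sum2^{-i}S(p_i(t))$ among positive semidefinite forms with $S(p_i(t))\le\Phi(t;p_i(t))$ for all $i$. Both this set of maximizers and the solution set of (4) are nonempty, closed and measurable in $t$. They therefore have measurable selections ([15], Chapter 14). □

**Lemma 4.** *Let $K=\mathbf R^3_+$ and $\Phi>0$ on $K\setminus\{0\}$. There is a positive semidefinite form $S$ with $S\le\Phi$ on $K$ and $N^2\le2S$ in the interior of $K$.*

**Proof.** Rescale the coordinates so that the matrix of $\Phi$ has unit diagonal. Its other entries then exceed $-1$. If $\Phi_{12}>1$, lower that entry to $1$. The new form is affine on each chord of $K$ parallel to $\mathbf e_1-\mathbf e_2$ and is unchanged at the ends of the chord. So it still dominates the convex function $N^2$, and $N$ does not change. After treating each entry in this way and relabeling, we may assume
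$$\Phi_{ij}=\cos\phi_{ij},\qquad0\le\phi_{12}\le\phi_{13}\le\phi_{23}=:\phi<\pi .$$
We have
$$\det\Phi=\big(\cos(\phi_{13}-\phi_{12})-\cos\phi\big)\big(\cos\phi-\cos(\phi_{12}+\phi_{13})\big).$$
If $\det\Phi\ge0$, all principal minors are nonnegative, and we take $S=\Phi$.

Otherwise, $\cos\phi<\cos(\phi_{12}+\phi_{13})$, so that $\Phi(v)\le|v_1+v_2e^{-\mathrm i\phi_{12}}+v_3e^{\mathrm i\phi_{13}}|^2$ on $K$. The right side vanishes at $(-\sin(\phi_{12}+\phi_{13}),\sin\phi_{13},\sin\phi_{12})$. This point would lie in $K\setminus\{0\}$ if $\phi_{12}+\phi_{13}\ge\pi$. Hence $\phi_{12}+\phi_{13}<\pi$, and therefore $\phi_{12}+\phi_{13}<\phi$. Set
$$\theta:=\min\{\phi/2,\ \phi-\phi_{13}\},\qquad Z(v):=v_1e^{\mathrm i\theta}+v_2+v_3e^{\mathrm i\phi},\qquad S:=|Z|^2 .$$
Since $\theta\ge\phi_{12}$ and $\phi-\theta\ge\phi_{13}$, we have $S\le\Phi$ on $K$, with equality on the face $v_1=0$.

Let $v$ have positive coordinates, and let $\psi\in(0,\phi)$ be the argument of $\zeta:=Z(0,v_2,v_3)$. If $|\psi-\theta|\le\pi/2$, then
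$$N(v)^2\le(v_1+|\zeta|)^2\le2(v_1^2+|\zeta|^2)\le2S(v).$$
Otherwise, $\psi>\theta+\pi/2$, which excludes $\theta=\phi/2$. So $\theta=\phi-\phi_{13}$, and $S=\Phi$ also on the face $v_2=0$. By the intermediate value theorem, $Z(v_1,0,\tau)$ and $Z(0,v_2,v_3-\tau)$ have the same argument for some $\tau\in[0,v_3]$. This splitting of $v$ gives $N(v)\le|Z(v)|$. □

## 5. Proof of Theorem 1

By Lemma 2, it suffices to show that quadratic growth implies strict certifiability. We assume quadratic growth and divide the argument into three lemmas. The letter $M$ denotes constants that may change from line to line.

Apply (3) so that $\omega(t_2)=0$, and hence $\gamma'(\hat a)=0$. Translate the parameter so that $\hat a=0$. By (R1),
$$\Theta(t,z):=(x-\hat x(t),\chi(t,z))$$
is a change of variables in a uniform tube around $\hat z$, and its inverse has the same regularity. It preserves quadratic growth, by Gronwall's inequality. Until the last step of the proof, we use the new variables and still call them $(x,u)$.

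The reference process is now zero, and the constraint is $u\in U(t)$, where $U(t)\subset K(t)$ by convexity. Let $g$ be $F-\hat F$ in these variables. By (R2), uniformly in $t$,
$$g(t,w)=\lambda(t)v+q(t;w)+o(|w|^2),\qquad w=(y,v),$$
where $q(t;\cdot)$ is a bounded measurable family of quadratic forms.

Let $x_u$ be the state generated by $u$, so that $\|x_u\|_\infty\le M\|u\|_1$. Let $y_v$ be the linearized state generated by $v$. The increment of the cost and the defect of the end-point condition are
$$\Delta(u,a):=\gamma(a)-\gamma(0)+\int_{\mathcal T}g(t,x_u,u)\,dt,\qquad e(u,a):=x_u(t_2)-\Psi(a)+\Psi(0).$$
Both are $C^1$ near the origin of $L^\infty\times\mathbf R^s$. Set
$$\|(u,a)\|^2:=\|u\|_2^2+|a|^2,\qquad\beta(\alpha):=\tfrac12\alpha^*\gamma''(0)\alpha .$$
Let $L^2(K_0)$ be the set of $v\in L^2$ with $v(t)\in K_0(t)$.

**Lemma 5.** *There are $c,r,M>0$ such that*
$$g(t,0,v)\ge c|v|^2\qquad(v\in U(t),\ |v|<r), \tag{5}$$
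*and, for all $(v,\alpha)\in L^2(K_0)\times\mathbf R^s$,*
$$\beta(\alpha)+\int_{\mathcal T}q(t;y_v,v)\,dt+M|e'(0)(v,\alpha)|^2\ge c\|(v,\alpha)\|^2. \tag{6}$$

**Proof.** Let $\rho(t)\in(0,1]$ be the largest radius, at most one, within which $U(t)$ and $K(t)$ coincide. It is measurable. Let $\mathcal V$ be the convex cone of bounded $v\in L^2(K_0)$ that vanish on $\{\rho<\rho_0\}$ for some $\rho_0>0$. It is dense in $L^2(K_0)$. By (R3), $e'(0)(\mathcal V\times\mathbf R^s)$ is a dense convex subset of $\mathbf R^n$, and so it equals $\mathbf R^n$.

Choose $p_i^\pm\in\mathcal V\times\mathbf R^s$ with $e'(0)p_i^\pm=\pm\mathbf e_i$. For $b\in\mathbf R^n$, set $p(b):=\sum_i(b_i^+p_i^++b_i^-p_i^-)$, where $b_i^\pm$ are the positive and negative parts of $b_i$. This map is Lipschitz, and $e'(0)p(b)=b$.

Let $\zeta=(u,a)$ be uniformly small, with $u(t)\in U(t)$. The map $b\mapsto b-e(\zeta+p(b))$ is a contraction of a fixed small ball, with constant $\frac12$. Its fixed point satisfies $|b|\le2|e(\zeta)|$. The process $\zeta+p(b)$ is admissible, because $\rho$ is bounded below wherever the control is modified.

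The control part of $p(b)$ is annihilated by $\lambda$. Also $\gamma'(0)=0$ and $|g_z(t,w)-(0,\lambda)|\le M|w|$. Therefore
$$|\Delta(\zeta+p(b))-\Delta(\zeta)|\le M(\|\zeta\|+|b|)\,|b|.$$
Quadratic growth at $\zeta+p(b)$ and Young's inequality now give
$$\Delta(\zeta)+M|e(\zeta)|^2\ge c\|\zeta\|^2. \tag{7}$$

Apply (7) to $\epsilon(v,\alpha)$ with $v\in\mathcal V$, divide by $\epsilon^2$ and let $\epsilon\downarrow0$. This gives (6) for $v\in\mathcal V$, and hence in general by density.

Next, let $v(t)$ be the projection onto $U(t)$ of a rational point of norm less than a small $r$. Apply (7) to $(1_Av,0)$, where $A$ is an interval of length $\epsilon$. The state and $e$ are $O(\epsilon)$, so
$$\int_A\{g(t,0,v(t))-c|v(t)|^2\}\,dt\ge-M\epsilon^2 .$$
Lebesgue's differentiation theorem, applied to these countably many selections, gives (5). □

By (5), the form $\Phi(t;v):=q(t;0,v)-\frac c2|v|^2$ is at least $\frac c2|v|^2$ on $K_0(t)$. Let $S(t;\cdot)$ be the measurable family given by Lemma 3 for $\Phi(t;\cdot)$ and $K_0(t)$. It need not be bounded in $t$. Set
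$$q^\flat(t;y,v):=q(t;y,v)-\Phi(t;v)+S(t;v).$$
Then $q^\flat\le q$ on $\mathbf R^n\times K_0(t)$, and $q^\flat(t;0,v)\ge\frac c2|v|^2$ for every $v\in\mathbf R^m$.

**Lemma 6.** *If $v\in L^2(K_0)$ and $e'(0)(v,\alpha)=0$, then*
$$\beta(\alpha)+\int_{\mathcal T}q^\flat(t;y_v,v)\,dt\ge\tfrac c2\|(v,\alpha)\|^2 .$$

**Proof.** Decompose $v(t)$ measurably as in (4). We have
$$\tfrac c2|v'|^2\le\Phi(t;v')=S(t;v)\le\Phi(t;v)\le M|v|^2,$$
and likewise for $v''$. So $S(t;v)$ is integrable and $v',v''\in L^2(K_0)$.

Choose sets $A_j$ whose indicator functions converge to $\theta$ in the weak-star topology of $L^\infty$. Let $v_j=v'$ on $A_j$ and $v_j=v''$ elsewhere. Then $v_j\rightharpoonup v$, $y_{v_j}\to y_v$ uniformly, and $\Phi(t;v_j)=S(t;v)$. By (6),
$$\beta(\alpha)+\int_{\mathcal T}\{q(t;y_{v_j},v_j)-q(t;0,v_j)+S(t;v)\}\,dt+M|e'(0)(v_j,\alpha)|^2\ge c|\alpha|^2 .$$
The integrand has no term quadratic in $v_j$, so we may pass to the limit. Adding $\frac c2\|v\|_2^2$ to both sides gives the assertion. □

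We now construct bounded quadratic minorants of $g$ that are valid in a uniform tube. As in [7,8], the growth condition (5) takes care of a small exceptional set of times. For $k\in\mathbf N$, set
$$q_k(t;w):=q^\flat(t;w)+k(\lambda(t)v)^2-|w|^2/k,\qquad q_*(w):=\tfrac c4|v|^2-M_1|y|^2 .$$
We have $|g(t,y,v)-g(t,0,v)|\le M|y|\,|w|$ near the origin, and the same estimate holds for $q^\flat$ everywhere. By (5) and Young's inequality, we can fix $M_1$ with two properties: $g\ge q_*$ on $\mathbf R^n\times U(t)$ in a uniform neighborhood of $0$, and $q_k\ge q_*$ everywhere for all large $k$.

For fixed $t$ and $k$, we claim that $g\ge q_k$ on $\mathbf R^n\times U(t)$ near $0$. Otherwise, there are $\epsilon_j\downarrow0$ and unit vectors $w_j=(y_j,v_j)\to w=(y,v)$, with $v_j\in K(t)$, such that
$$\lambda(t)v_j/\epsilon_j+q(t;w_j)+o(1)<q_k(t;w_j).$$
As $\lambda(t)v_j\ge0$, this forces $v\in K_0(t)$ and $q(t;w)\le q^\flat(t;w)-1/k$, a contradiction.

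Consider the set of $t$ for which $|S(t;\cdot)|\le j$ and the claim holds for $|w|<1/j$. It is measurable, since the inequality can be tested on countably many selections. As $j\to\infty$, these sets increase to a set of full measure. Let $\mathcal T_k$ be one of them whose complement has measure at most $2^{-k}$. Define $\tilde q_k:=q_k$ on $\mathcal T_k$ and $\tilde q_k:=q_*$ elsewhere. For large $k$, this is a bounded measurable family with $\tilde q_k\ge q_*$, and for some $r_k>0$,
$$g(t,w)\ge\tilde q_k(t;w)\qquad(w\in\mathbf R^n\times U(t),\ |w|<r_k). \tag{8}$$

Let $n_i(t)$ be the projections onto the polar cone of $K(t)$ of a dense sequence of the unit ball. Then $K(t)=\{v\mid n_i^*(t)v\le0\text{ for all }i\}$.

**Lemma 7.** *For all large $k$, we have $\beta(\alpha)+\int_{\mathcal T}\tilde q_k(t;y_v,v)\,dt>0$ for every nonzero $(v,\alpha)\in L^2\times\mathbf R^s$ with $e'(0)(v,\alpha)=0$ and $n_i^*v\le0$ $(i\le k)$.*

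**Proof.** Otherwise, for infinitely many $k$, there is a violating pair with $\|(v_k,\alpha_k)\|=1$. Along a subsequence, $v_k\rightharpoonup v$, $\alpha_k\to\alpha$, and $y_k:=y_{v_k}\to y_v$ uniformly. The limit satisfies $e'(0)(v,\alpha)=0$ and $v(t)\in K(t)$. Since $\tilde q_k\ge q_*$,
$$0\ge\beta(\alpha_k)+\tfrac c4\|v_k\|_2^2-M_1\|y_k\|_2^2,$$
and so $(v,\alpha)\ne0$.

Let $B_j:=\bigcap_{k\ge j}\mathcal T_k$. For $k\ge j$,
$$0\ge\beta(\alpha_k)+\int_{B_j}\{q^\flat(t;y_k,v_k)+k(\lambda v_k)^2\}\,dt-\frac Mk-M_1\int_{\mathcal T\setminus B_j}|y_k|^2dt .$$
On $B_j$, the forms $q^\flat$ are bounded and convex in $v$. It follows that $\lambda v=0$ on $B_j$ and, by weak lower semicontinuity,
$$0\ge\beta(\alpha)+\int_{B_j}q^\flat(t;y_v,v)\,dt-M_1\int_{\mathcal T\setminus B_j}|y_v|^2dt .$$
The sets $B_j$ increase to a set of full measure. Thus $v\in L^2(K_0)$, and letting $j\to\infty$ contradicts Lemma 6. □

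To finish the proof, fix such a $k$ and return to the original variables. Let $\eta\ge0$ be a smooth function of $z-\hat z(t)$, equal to one near zero and with sufficiently small support. Given any description $\varphi$, consider the system
$$\eta\,[\tilde q_k(t;\Theta)-F+\hat F]\le0,\qquad\eta\,n_i^*\chi\le0\ \ (i\le k),\qquad(\varphi_\sigma^+)^3\le0,\qquad\varphi_\varsigma=0. \tag{9}$$
Its functions are of class $\mathcal C$. The last two groups define $R$, and the first two are valid on $R$ by (8) and (R1). So (9) is a description. All its inequalities are active along $\hat z$, and the set of active indices is constant.

Give the first inequality the multiplier $1$ and the other constraints the multiplier $0$. In a tube around $\hat z$, we then have $\mathcal F=\hat F+\tilde q_k(t;\Theta)$. Hence (2) holds, and
$$\Omega(t;y,v)=\tilde q_k(t;y,\hat\chi_xy+\hat\chi_uv).$$
Conditions (i) and (ii) hold because $\omega(t_2)=0$ and $\gamma'(\hat a)=0$. Since $\Omega(t;0,v)\ge\frac c4|\hat\chi_uv|^2$, the strengthened form of (iii) holds, and so does (v). Finally, the substitution $v\mapsto\hat\chi_xy+\hat\chi_uv$ carries nonzero elements of $Y$ to nonzero pairs as in Lemma 7. This gives (iv). □

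## 6. Proof of Theorems 2 and 3

We begin with Theorem 2. Theorem 1 shows that (a) implies (b), and (b) implies (c) by definition.

Assume (c), and let $G\le h\le\Phi$ be as in (d). By Lemma 1(a), $T_g\ge1$, and hence $T_c\ge1$. By Lemma 1(c) and scaling, for every $T<1$ there is a positive semidefinite $S_T$ with $TG\le S_T\le\Phi$ on $K$. These forms are bounded on $V:=\operatorname{span}K$, and a limit point as $T\uparrow1$ gives (d).

It remains to show that (d) implies (a). We work in $V$, and we may assume that $K$ is neither $V$ nor a half-space. Call a boundary point *smooth* if the linear functionals that are nonnegative on $K$ and vanish at that point form a single ray. A closed convex set with interior is the intersection of its tangent half-spaces at smooth points ([16], Theorem 18.8). So there are smooth points $p_1,p_2$ with different rays.

For any such pair, a nonzero supporting functional at one point is positive at the other. We may therefore write each $v\in V$ as
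$$v=v_1p_1+v_2p_2+v',$$
where the functional $v_2$ supports $K$ at $p_1$, the functional $v_1$ supports $K$ at $p_2$, and $v'$ lies in their common kernel $W$. The point $p_1+p_2$ is interior, since a supporting functional there would belong to both rays.

**Lemma 8.** *If (d) holds, then for every such pair there is a seminorm $\|\cdot\|$ on $W$ with*
$$K=\{v\mid v_1\ge0,\ v_2\ge0,\ v_1v_2\ge\|v'\|^2\}. \tag{10}$$

**Proof.** Let $\mathcal B$ be the set of quadratic forms $B$ on $W$ such that $B(v')\le v_1v_2$ on $K$. Set $\|v'\|^2:=\sup_{B\in\mathcal B}B(v')$. This is nonnegative since $0\in\mathcal B$, and finite since $p_1+p_2$ is interior. Clearly $K$ is contained in the right side of (10).

Let $d\notin K$ have $d_1,d_2>0$. Choose a linear functional $\ell\ge0$ on $K$ with $\ell(d)=-1$, and choose $\mu$ with $\mu d_i>|d|^2$ for $i=1,2$. Set
$$\Phi(v):=M\operatorname{dist}(v,\mathbf Rd)^2-|v|^2,\qquad h_i(v):=\Phi(v)-\mu v_i\ell(v).$$
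We have $h_i(d)>0$, so both $h_i$ are positive definite when $M$ is large. Then $h:=\max\{h_1,h_2\}$ is convex. On $K$, for a suitable $M'$,
$$0\le\Phi-h=\mu\min\{v_1,v_2\}\,\ell(v)\le M'(v_1v_2+|v'|^2).$$
In particular, $\Phi>0$ on $K\setminus\{0\}$. Apply (d) with $G:=\Phi-M'(v_1v_2+|v'|^2)$, and set $D:=\Phi-S$. Then
$$D\ge0\text{ on }K,\qquad D(p_1)=D(p_2)=0,\qquad D(d)\le-|d|^2<0 .$$

Since $p_1$ minimizes $D$ on $K$, the functional $D(p_1,\cdot)$ is nonnegative on $K$ and vanishes at $p_1$. By smoothness, it is a nonnegative multiple of $v_2$. Likewise, $D(p_2,\cdot)$ is a multiple of $v_1$. Hence
$$D(v)=\tau v_1v_2-B(v')$$
for some $\tau\ge0$ and some quadratic form $B$ on $W$. If $\tau=0$, then $D$ would have a local minimum at the interior point $p_1+p_2$ and would be positive semidefinite, contrary to $D(d)<0$. So $B/\tau\in\mathcal B$, and $d_1d_2<\|d'\|^2$.

Thus every point of the right side of (10) with $v_1,v_2>0$ belongs to $K$. Adding a small positive multiple of $p_1+p_2$ and taking a limit proves (10). Finally, $\|\cdot\|$ is absolutely homogeneous, and its unit ball $\{v'\mid p_1+p_2+v'\in K\}$ is convex. So it is a seminorm. □

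We now show that $\|\cdot\|^2$ is a quadratic form. We may assume that it is not identically zero. Let $p\in W$ be a point with $\|p\|=1$ at which the seminorm has a derivative $\pi$, so that $\pi(p)=1$. Set $p^\pm:=p_1+p_2\pm p$. By (10), near these points $K$ is given by $\sqrt{v_1v_2}-\|v'\|\ge0$. This function vanishes at $p^\pm$ and has the derivatives $\frac12(v_1+v_2)\mp\pi(v')$ there. So $p^+,p^-$ are smooth points with different rays, and Lemma 8 gives a second seminorm $\|\cdot\|_\circ$ for this pair.

Every $w\in W$ with $\pi(w)=0$ lies in the common kernel of the two new functionals. Consider
$$\sigma(p_1+p_2)+\tau p+w=\tfrac12(\sigma+\tau)p^++\tfrac12(\sigma-\tau)p^-+w .$$
By the first representation, this vector lies in $K$ exactly when $\sigma\ge\|\tau p+w\|$. By the second, it does so exactly when $\sigma\ge(\tau^2+4\|w\|_\circ^2)^{1/2}$. Therefore
$$\|\tau p+w\|^2=\tau^2+4\|w\|_\circ^2 .$$
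It follows that the parallelogram law holds whenever one of the two vectors is a multiple of $p$. Such multiples are dense in $W$, because a convex function is differentiable almost everywhere. So the law holds on $W$, and $\|\cdot\|^2$ is a quadratic form by the theorem of Jordan and von Neumann [17]. Now (10) reads
$$v_1+v_2\ge\big((v_1-v_2)^2+4\|v'\|^2\big)^{1/2},$$
and $K$ is ellipsoidal. This proves Theorem 2. □

For Theorem 3, the case $k\le2$ follows from Theorem 2, and the case $k\ge4$ is Example 3. Let $k=3$, and suppose that there is quadratic growth in $\mathcal M_T$. By Lemmas 1(a) and 4 and continuity, $(T/2)G\le S\le\Phi$ on $K$. Lemma 1(b) gives $T_c\ge T/2$. Hence $\kappa(\mathbf R^3_+)\le2$, and Example 2 gives equality. □

## 7. Discussion Part

Theorem 1 requires neither continuity of the control nor strict complementarity, and the active indices of the original description may change on an arbitrary measurable pattern. In the setting of Corollary 1, if they are piecewise constant, a single redundant inequality is enough. Indeed, the original constraints already force $\hat\chi_zw\in K(t)$ on $Y$, so only the first inequality of (9) has to be appended.

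The obstruction in Examples 2 and 3 also affects quadratic verification functions, which underlie the Riccati approach [18]. Suppose that a Lipschitz symmetric matrix $\Pi(t)$ satisfies
$$\Phi(v)+2y^*\Pi v+y^*\dot\Pi y\ge0,\qquad v^*\Pi(T)v\le-G(v)\qquad(y\in\mathbf R^m,\ v\in K).$$
Set $\Omega:=-2y^*\Pi v-y^*\dot\Pi y$. Then $\Omega\le\Phi$ on $\mathbf R^m\times K$, $\Omega(t;0,v)=0$, and $\int_0^T\Omega(t;tv,v)\,dt\ge T^2G(v)$ on $K$. These are the properties used in the proof of Lemma 1(c), so $T\le T_c$. In Example 3, no such matrix exists for $T>18\epsilon$, although the zero process is a global minimum up to $T=1$.

The results have some limits. The constraints (9) depend on the extremal and are only measurable in time, so Theorem 1 is an existence statement. It does not cover abnormal extremals, pure state constraints or restricted parameter sets. Theorem 2 provides a failing problem for each nonellipsoidal cone, but other problems on the same cone may be certifiable. The factor two in Theorem 3 is proved for the family $\mathcal M_T$ only.

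## 8. Conclusions

Because the sufficiency theorem of [1] has no constraint qualification, its strength depends on how the constraints are written. When that freedom is used, its hypotheses are necessary as well as sufficient for quadratic growth at regular extremals with ellipsoidal pointwise critical cones. No other closed convex cone admits such a converse. Under uniform linear independence and normality, the dividing line lies between two and three weakly active inequalities. In the family $\mathcal M_T$, a third inequality can cost up to half of the horizon of quadratic growth, and a fourth can cost an arbitrarily large fraction of it.

## References

1. Sánchez Licea, G. Sufficiency for weak minima in optimal control subject to mixed constraints. *Symmetry* **2022**, *14*, 1520.
2. Loewen, P.D. Second-order sufficiency criteria and local convexity for equivalent problems in the calculus of variations. *J. Math. Anal. Appl.* **1990**, *146*, 512–522.
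3. Hestenes, M.R. Augmentability in optimization theory. *J. Optim. Theory Appl.* **1980**, *32*, 427–440.
4. Hager, W.W. Multiplier methods for nonlinear optimal control. *SIAM J. Numer. Anal.* **1990**, *27*, 1061–1080.
5. Rockafellar, R.T. Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. *Math. Program.* **2023**, *198*, 159–194.
6. Sherali, H.D.; Tuncbilek, C.H. A reformulation-convexification approach for solving nonconvex quadratic programming problems. *J. Glob. Optim.* **1995**, *7*, 1–31.
7. Osmolovskii, N.P. Second-order sufficient optimality conditions for control problems with linearly independent gradients of control constraints. *ESAIM Control Optim. Calc. Var.* **2012**, *18*, 452–482.
8. Osmolovskii, N.P. A second-order sufficient condition for a weak local minimum in an optimal control problem with an inequality control constraint. *Control Cybern.* **2022**, *51*, doi:10.2478/candc-2022-0012.
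9. Bonnans, J.F.; Osmolovskii, N.P. Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.* **2010**, *17*, 885–913.
10. Bonnans, J.F.; Dupuis, X.; Pfeiffer, L. Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM Control Optim. Calc. Var.* **2014**, *20*, 704–724.
11. Yildiran, U. Convex hull of two quadratic constraints is an LMI set. *IMA J. Math. Control Inf.* **2009**, *26*, 417–450.
12. Burer, S.; Kılınç-Karzan, F. How to convexify the intersection of a second order cone and a nonconvex quadratic. *Math. Program.* **2017**, *162*, 393–429.
13. Jerónimo-Castro, J.; McAllister, T.B. Two characterizations of ellipsoidal cones. *arXiv* **2012**, arXiv:1204.3947.
14. Pólik, I.; Terlaky, T. A survey of the S-lemma. *SIAM Rev.* **2007**, *49*, 371–418.
15. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, Germany, 1998.
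16. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
17. Jordan, P.; von Neumann, J. On inner products in linear, metric spaces. *Ann. Math.* **1935**, *36*, 719–723.
18. Maurer, H.; Pickenhain, S. Second order sufficient conditions for control problems with mixed control-state constraints. *J. Optim. Theory Appl.* **1995**, *86*, 649–667.
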